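# Universal Consistency without Bloat for Every Learnable Ergodic Input Process

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gelly, Teytaud, Bredeche and Schoenauer proved that a size limit combined with parsimony pressure makes an idealized form of Genetic Programming (GP) universally consistent and free of code bloat, provided the examples are i.i.d. This paper removes the i.i.d. assumption, in the framework of binary classification. We construct one randomized rule over programs built from arithmetic, the exponential and tests. The inputs may be any stationary process, or any ergodic process (stationary or not) under which universal learning is possible at all. The long-run prediction error of the rule is then no worse than that of any fixed measurable classifier. If some program is Bayes-optimal at every round given the past, then almost surely the outputs are eventually no larger than that program. No mixing rate is needed. On i.i.d. data the same rule converges in generalization error, with no parsimony term in its rate. Two negative results complete the analysis. Size-penalized fitness bloats on some stationary ergodic process, whatever its vanishing penalty coefficient. In dimension at least two, no rule is both consistent and bloat-free on all learnable processes once ergodicity is dropped.

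## 1. INTRODUCTION

A GP system suffers from bloat when its programs grow without a matching gain in accuracy. Gelly et al. [16] studied this phenomenon with Statistical Learning Theory. Their main result, Theorem 6, concerns the program that minimizes a penalized empirical error under a growing size limit. Its error converges to the best possible value, and its complexity is asymptotically at most that of an optimal program, when one exists.

Their proof makes the penalty dominate the fluctuations of the empirical error, so it needs to know how fast these fluctuations vanish. Independence supplies such a rate. For fitness cases taken from a time series, a drifting source or a source that repeats itself, there may be no rate at all. Dynamic fitnesses are indeed among the extensions suggested in [16].

We show that both conclusions can be obtained without any rate. Among ergodic input processes, consistency without bloat is possible exactly when consistency alone is possible.

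Section 2 reviews earlier work. Section 3 defines the framework and describes the results informally. Section 4 states the known theorems that we use, Section 5 contains the proofs, and Section 6 concludes.

## 2. CODE BLOAT AND DEPENDENT DATA

Three lines of work bear on our question.

- **Control of complexity.** Parsimony pressure is a standard remedy for bloat [21]. Its statistical analysis in [16] and in the follow-up [2] assumes i.i.d. examples. Sharp results on order estimation, such as [15], also calibrate a penalty against a known rate of fluctuation.
- **Learning whenever learning is possible.** Hanneke [17] gave a condition on the input process that is necessary for universal online learning. Blanchard [4] proved it sufficient, Blanchard and Jaillet [7] allowed arbitrary labels, and Hanneke and Wang [18] treated general concept classes. These theorems concern predictions and put no bound on the size of the predictor.
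- **One VC class under dependence.** Adams and Nobel [1] proved uniform convergence, without rates, for stationary ergodic data. Blanchard [5] and Blanchard, Shetty and Rakhlin [8] bound the regret against a given VC class under smoothness constraints on the inputs. The choice of the class is not at issue there.

To our knowledge, no earlier result combines the size guarantee of the first line with the sampling assumptions of the second. Borrowed techniques are credited where they appear.

## 3. CONTEXT AND MAIN RESULTS

Programs are grouped into *shapes* τ = 1, 2, …. Shape τ has a nonempty class $F_\tau$ of Borel maps $\mathbb R^d\to\{0,1\}$ and an arbitrary real *cost* $c(\tau)$. A program $P$ is a shape together with a member of its class, and $c(P)$ is the cost of that shape. We consider two models.

- **GP model.** A shape is any program text using $+,-,\times,/,\exp$ and jumps conditioned on $<$ or $=$, with slots for real constants and a bound on the number of steps. A run that divides by zero or exceeds the bound returns 0. The *size* $|P|$ is the number of lines plus the step bound. There are finitely many shapes of each size. The cost may be the size, the number of lines, the number of exponentials, and so on.
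- **VC model.** Each $F_\tau$ is any class of finite VC-dimension that is *separable*: its members are pointwise limits of sequences from a fixed countable subclass.

### 3.1 Universal Consistency

At round $t$, a rule outputs a program $\hat P_t$, using the earlier examples and its own coins, which are independent of the data. The example $(X_t,Y_t)$ is then revealed. Write $\ell_t(g)=\mathbf 1\{g(X_t)\ne Y_t\}$ and $\ell_I(g)=\sum_{t\in I}\ell_t(g)$. The rule is *consistent against* $f$ if

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\ell_t(\hat P_t)-\ell_t(f)\big)\le0\quad\text{a.s.}\tag{1}$$

For i.i.d. data we also study the generalization error $L(g)=\Pr(g(X)\ne Y)$. Convergence of $L(\hat P_t)$ to the Bayes error cannot be required in general, since no rule achieves it for all stationary ergodic data [22].

We use two conditions from [17].

- **(SMV)** For every sequence of disjoint Borel sets, the number of them visited by $X_1,\dots,X_T$ is $o(T)$ a.s.
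- **(CS)** For Borel sets $U_j\downarrow\emptyset$, we have $\mathbb E\big[\limsup_T\frac1T\#\{t\le T:X_t\in U_j\}\big]\to0$.

CS implies SMV [17]. A process is *ergodic* if every shift-invariant event has probability 0 or 1. This does not require stationarity: all independent sequences and all deterministic sequences are ergodic.

The inputs are **admissible** if their law is a mixture of ergodic laws that satisfy SMV (in the GP model) or CS (in the VC model). By ergodic decomposition and Birkhoff's theorem, every stationary process is admissible in both models.

### 3.2 Bloat under dependence

A program $P^*$ is *optimal* if, for every $t$,

$$\Pr\big(Y_t=P^*(X_t)\mid X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t\big)\ge\tfrac12\quad\text{a.s.}\tag{2}$$

For i.i.d. data, this says that $L(P^*)$ is the Bayes error, which is the hypothesis of [16]. In general, the noise level may vary and the inputs may react to past labels. *No-bloat* means that almost surely $c(\hat P_t)\le c(P^*)$ for all large $t$.

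### 3.3 Overview of results

- Size-penalized fitness has unbounded bloat on some stationary ergodic process (Theorem 5), so a different rule is needed.
- For $d\ge2$, every rule that is consistent on all CS processes has unbounded bloat on one of them (Theorem 6). Ergodicity therefore cannot simply be dropped.
- One rule is consistent and bloat-free for all admissible inputs, and has a finite-sample guarantee on i.i.d. data (Theorem 7, the main result).
- For ergodic inputs in the GP model, this rule succeeds whenever any rule is universally consistent (Corollary 8).

### 3.4 Discussion

As in [16], the results are statistical. The rule uses exact minimization and countable mixtures, and we make no claim about its running time. The no-bloat guarantee concerns the programs it outputs, not those it examines.

The rule has no penalty. It keeps a cheap shape until a challenger, which is scored only on examples it has not yet seen, does clearly better. By (2), no challenger beats an optimal program by more than a martingale fluctuation, however dependent the inputs are. The main work is to predict almost as well as the best program of a shape while outputting only programs of that shape.

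## 4. ELEMENTS OF LEARNING THEORY

**Theorem A (see [12]).**

(i) For $m$ i.i.d. examples and a class of VC-dimension $V$,
$$\Pr\Big(\sup_g|\ell_{[1,m]}(g)-mL(g)|>a\Big)\le8(m+1)^Ve^{-a^2/(32m)}.$$

(ii) A sum of at most $m$ supermartingale differences, each conditionally confined to an interval of length 2, exceeds $a>0$ with probability at most $e^{-a^2/(2m)}$. In particular, averages of bounded martingale differences tend to 0 a.s.

A family of sets *has finite brackets* if the following holds for every Borel probability $\mu$ and every $\delta>0$. There are finitely many pairs of Borel sets $U^-\subset U^+$ with $\mu(U^+\setminus U^-)\le\delta$, such that each member of the family lies between the two sets of some pair.

**Theorem B ([1, Corollary 1]).** A separable VC class has finite brackets.

"Definable" will mean first-order definable, with parameters, in $(\mathbb R,+,\times,<,\exp)$. This structure is o-minimal [24]. In the GP model, each $F_\tau$ is a definable family indexed by the constants of the program.

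**Theorem C.**

(i) (See [13].) Definable sets and maps are Borel. Definable families have finite VC-dimension, and a point can be chosen definably in each nonempty member. The members of a definable family of subsets of $\mathbb R$ have a bounded number of connected components.

(ii) (Distal cell decomposition: [11, Theorem 21], [10, Fact 2.8].) Let $(g_a)_{a\in\mathbb R^p}$ be a definable family of maps $\mathbb R^d\to\{0,1\}$. There are an integer $q$ and finitely many definable families $\Delta_i(z)\subset\mathbb R^p$, indexed by $z\in(\mathbb R^d)^q$, with the following property. For every finite $S\subset\mathbb R^d$ with $|S|\ge2$, the space $\mathbb R^p$ is covered by those $\Delta_i(z)$, $z\in S^q$, on which $a\mapsto g_a(x)$ is constant for each $x\in S$.

## 5. RESULTS

Lemmas 1 to 4 show how to predict well within one shape. We then prove the two negative results, and finally the main theorem.

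For a Borel set $U$, put

$$\nu_T(U)=\begin{cases}\#\big(U\cap\{X_1,\dots,X_T\}\big)&\text{in the GP model,}\\ \#\{t\le T:X_t\in U\}&\text{in the VC model,}\end{cases}$$

and $\varphi(U)=\limsup_T\nu_T(U)/T$. Thus a repeated point counts only once in the GP model. In both models $\varphi(U)$ is shift-invariant. For ergodic inputs it is therefore a.s. constant, and we identify it with that constant.

**Lemma 1.** Let the inputs be ergodic and satisfy SMV (GP model) or CS (VC model). Let $\mu=\sum_{t\ge1}2^{-t}\,\mathrm{Law}(X_t)$. For every $\varepsilon>0$ there is $\delta>0$ such that $\mu(U)\le\delta$ implies $\varphi(U)\le\varepsilon$.

**Proof.** We first show that $U_j\downarrow\emptyset$ implies $\varphi(U_j)\to0$. In the VC model this is CS. In the GP model it is a case of a characterization of SMV in [6], which we reprove.

Suppose that $\varphi(U_j)>\varepsilon$ for all $j$, and set $j_1=1$. Given $j_i$, choose $T_i$ such that, with probability at least $1-2^{-i}$, some $T\in[i,T_i]$ has $\nu_T(U_{j_i})>\varepsilon T$. Then choose $j_{i+1}>j_i$ and $\eta_i>0$ such that, with probability at least $1-2^{-i}$, the points $X_1,\dots,X_{T_i}$ avoid $U_{j_{i+1}}$ and any two distinct ones are more than $\eta_i$ apart.

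Cut each $U_{j_i}\setminus U_{j_{i+1}}$ into countably many Borel pieces of diameter at most $\eta_i$. By Borel–Cantelli, a.s. more than $\varepsilon T$ pieces are visited by time $T$, for infinitely many $T$. This contradicts SMV.

Now suppose the lemma fails. Then there are sets $W_i$ with $\mu(W_i)\le2^{-i}$ and $\varphi(W_i)>\varepsilon$. The set $W=\limsup_iW_i$ is $\mu$-null, so a.s. it is never visited. The sets $\bigcup_{i\ge j}W_i\setminus W$ decrease to $\emptyset$ and all have $\varphi>\varepsilon$, a contradiction. ∎

Time is divided into epochs. In epoch $n\ge1$ we write

$$N=2^n,\qquad A=[1,N/2],\qquad B=(N/2,N],\qquad E=(N,2N].$$

The rounds of the epoch are those of $E$. Let $S$ consist of the points $X_t$, $t\in A$, together with two fixed distinct points.

We cover $F_\tau$ by *cells*, which are nonempty sets of programs that agree on $S$. In the GP model, they are the sets $\{g_a:a\in\Delta_i(z)\}$ given by Theorem C(ii). In the VC model, they are the classes of programs with the same values on $S$. For fixed τ, the number $M_\tau$ of cells is at most polynomial in $N$; in the VC model this is Sauer's lemma. For a cell $C$, let $D(C)$ be the set of points where two members of $C$ disagree.

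**Lemma 2.** Under the assumptions of Lemma 1, for each τ, almost surely:

- in the GP model, $\max_C\nu_{2N}(D(C))=o(N)$;
- in the VC model, $\max_C\sup_{g,g'\in C}\nu_{2N}(\{g\ne g'\})=o(N)$.

**Proof.** All these sets avoid $S$. We first check that they belong to a fixed family $\mathcal U$ that has finite brackets.

In the VC model, take $\mathcal U=\{\{g\ne g'\}:g,g'\in F_\tau\}$. Brackets for $g$ and $g'$ determine $\{g\neq g'\}$ outside the union of their two gaps, so Theorem B applies.

In the GP model, the sets $D(C)$ lie in finitely many definable families. Every definable family has finite brackets; this is a form of the smoothness of Borel measures [19], and here is a direct argument. Apply Theorem C(ii) to the indicators of the family. The disagreement sets of all the $\Delta_i(z)$ form a VC class. By Theorem A(i), some finite set meets each of them whose measure exceeds $\delta$. The cells for this finite set have disagreement sets that avoid it, and hence have measure at most $\delta$. The intersection and the union of the sets in each cell form the required bracket.

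Now fix $\varepsilon$, take $\mu$ and $\delta$ from Lemma 1, and take finitely many $\delta$-brackets for $\mathcal U$. Each lower set $U^-$ is either never visited or visited at a finite time. So, for $n$ large, every $U^-$ that is ever visited meets $S$.

For such $n$, any $U\in\mathcal U$ that avoids $S$ lies in a bracket whose lower set is never visited. Hence $\nu_{2N}(U)\le\nu_{2N}(U^+\setminus U^-)$. By Lemma 1, a.s. the right side is eventually at most $3\varepsilon N$ for each of the finitely many brackets. Let $\varepsilon\to0$ along a sequence. ∎

An *expert* $e$ proposes at each round $t\in E$ a program $e_t$ that depends only on earlier inputs. A *pool* is a countable set of experts with positive weights $w_e$ whose sum is at most 1. Our pools combine covers built from past inputs, as in [5], with experts indexed by their mistake times, as in [3]. For $J\subset E$, put

$$u(J)=\Big[(N+1)\tbinom N{|J|}\Big]^{-1},\qquad\text{so that}\quad\sum_Ju(J)=1.$$

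**Pool $\Pi_\tau$, for $\tau\ge1$.** There is an expert of weight $u(J)/M_\tau$ for each cell $C$ and each $J\subset E$. It starts with a member of $C$. After each round $t\in J$, it records the requirement that the value at $X_t$ be the opposite of what it has just predicted. It then moves to a member of $C$ that meets all recorded requirements, if there is one. In the VC model, only $J=\emptyset$ is used. All these experts propose programs of shape τ.

**Pool $\Pi_0$, the challenger.** In the GP model, let $g^{(1)},g^{(2)},\dots$ be programs for the indicators of all finite unions of rational boxes. Expert $(i,J)$ has weight $2^{-i}u(J)$. It starts with $g^{(i)}$, and after each round $t\in J$ it flips its value at the single point $X_t$, using equality tests. In the VC model, $\Pi_0$ is the union of the pools $\Pi_\tau$, with weights multiplied by $2^{-\tau}$.

All choices of programs, here and below, are made in a Borel way, by Theorem C(i) or from the countable subclasses. Define

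$$\rho(\Pi,f)=\inf_{e\in\Pi}\Big[\#\{t\in E:e_t(X_t)\ne f(X_t)\}+\log\frac1{w_e}\Big].$$

Call a Borel classifier $f$ *approximable* if $\inf_P\mu(P\ne f)=0$ for every Borel probability $\mu$. Every program is approximable. In the GP model every Borel classifier is approximable, already by the $g^{(i)}$.

**Lemma 3.** Let the inputs be admissible. For each τ and each approximable $f$, almost surely

$$\sup_{g\in F_\tau}\rho(\Pi_\tau,g)=o(N)\qquad\text{and}\qquad\rho(\Pi_0,f)=o(N).$$

**Proof.** Both statements are Borel properties of the input sequence; the supremum involves only the finitely many patterns of $F_\tau$ on $X_1,\dots,X_{2N}$. It therefore suffices to treat one ergodic component, to which Lemmas 1 and 2 apply. If $|J|\le\varepsilon N$ with $\varepsilon\le1/2$, then

$$\log\frac1{u(J)}\le h(\varepsilon)N+\log(N+1),\tag{3}$$

where $h$ is the binary entropy.

*GP model.* Given $g\in F_\tau$, take a cell $C$ that contains it. Define $J$ round by round, by putting $t$ in $J$ exactly when the expert disagrees with $g$ at $X_t$. All recorded requirements are met by $g$, so the expert can always move. It stays in $C$ and never disagrees with $g$ twice at the same point. Thus $|J|\le\nu_{2N}(D(C))$. Lemma 2, (3) and $\log M_\tau=O(n)$ give the first claim.

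Given $f$ and $\varepsilon\le1/6$, Lemma 1 provides $i$ with $\varphi(\{g^{(i)}\ne f\})\le\varepsilon$. Let $J$ be the set of rounds at which a point of $\{g^{(i)}\ne f\}$ appears for the first time in the epoch. Expert $(i,J)$ disagrees with $f$ only at these rounds, and eventually $|J|\le3\varepsilon N$. Apply (3) and let $\varepsilon\to0$.

*VC model.* The first claim follows from Lemma 2, using the expert $(C,\emptyset)$ with $g\in C$. For the second, Lemma 1 provides a program $g$, of some shape τ, with $\varphi(\{g\ne f\})\le\varepsilon$. Then
$$\rho(\Pi_0,f)\le\rho(\Pi_\tau,g)+\tau\log2+\nu_{2N}(\{g\ne f\})\le2\varepsilon N+o(N).$$
Let $\varepsilon\to0$. ∎

The next lemma is a standard bound for experts that are active on intervals [9, 14]. We include its short proof.

**Lemma 4.** For every pool, there are distributions $Q_t$ on the programs proposed at round $t$, determined by the earlier examples, with the following property. Put $m_t=\int\ell_t\,dQ_t$ and $m_I=\sum_{t\in I}m_t$. For all data, every interval $I\subset E$ and every classifier $f$,

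$$m_I-\ell_I(f)\le\rho+2\sqrt{N(\rho+2\log N)},\qquad\text{where }\rho=\rho(\Pi,f).$$

**Proof.** Give each pair $(e,I)$ the initial weight $W=w_e/N^2$ and the rate $\beta=\min(1/2,\sqrt{\Lambda/N})$, where $\Lambda=\log(N^2/w_e)$. At round $t$, draw a pair with $t\in I$ with probability proportional to $\beta W$, and let $Q_t$ be the law of its program $e_t$. Afterwards, multiply the weight of each pair with $t\in I$ by $1+\beta(m_t-\ell_t(e_t))$.

By the definition of $m_t$, the total weight does not change. So every weight stays at most 1. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$\sum_{t\in I}\big(m_t-\ell_t(e_t)\big)\le\Lambda/\beta+\beta N.$$
If $\Lambda\le N/4$, the right side equals $2\sqrt{N\Lambda}$. Otherwise the left side is at most $N<2\sqrt{N\Lambda}$. Add the number of disagreements between $e$ and $f$, and optimize over $e$. ∎

Before using these lemmas, we show that the algorithm of [16] does not survive dependence.

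**Theorem 5 (bloat theorem for penalized fitness).** In the GP model, let $0\le R(s)\to0$ and $K(s)\to\infty$. Let $\tilde P_s$ minimize $\frac1s\ell_{[1,s]}(P)+R(s)|P|$ subject to $|P|\le K(s)$. There is a stationary ergodic process for which the constant program 0 is optimal and $\limsup_s|\tilde P_s|=\infty$ a.s.

**Proof.** All inputs lie on the first axis. A *search* starts from an open interval and repeats the following step. It presents the midpoint with a fresh fair label, then keeps the left half if the label is 1 and the right half otherwise. A threshold placed in the final interval classifies the whole search correctly.

Choose integers $l_j\ge j$ such that $R(s)\le4^{-j}$ for all $s\ge l_j$. Reserve $j$ intervals for each $j\ge1$, all of them disjoint. A *block of type $j$* runs one search of length $l_j$ in each of its $j$ intervals. Blocks are independent. They have type $j\ge2$ with probability $p_j=2^{-j}/(jl_j)$, and type 1 otherwise.

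The mean block length is finite, so the examples are a function of an irreducible positive recurrent Markov chain. We take its stationary version, which is ergodic. The labels are fresh fair coins, so (2) holds for the constant 0.

Let $s_j$ be the time at which the first complete block of type $j$ ends. Almost surely, the following hold for all large $j$.

- At most $j^2/p_j$ complete blocks are needed, by Markov's inequality and Borel–Cantelli. By the law of large numbers, $l_j\le s_j=O(j^32^jl_j)$.
- Each of the $j$ searches contains each label at least $l_j/3$ times. By Hoeffding's inequality, the exceptional probabilities are at most $2je^{-l_j/18}$, which is summable.
- No other example up to time $s_j$ lies in these $j$ intervals.

Fix $k$. By Theorem C(i), for large $j$, every program of size at most $k$ is constant on one of the $j$ intervals. Replace it on that interval by the correct threshold. The new program has size at most some $k'$ that depends only on $k$, and eventually $k'\le K(s_j)$. Its empirical error is lower by at least $l_j/(3s_j)=\Omega(j^{-3}2^{-j})$, while its penalty is higher by at most $4^{-j}k'$. Hence $|\tilde P_{s_j}|>k$ for all large $j$. ∎

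The next result applies to every rule.

**Theorem 6 (bloat theorem without ergodicity).** In the GP model with $d\ge2$, suppose that a rule has error frequency tending to 0 a.s. whenever the inputs satisfy CS and the labels are a fixed Borel function of the inputs. Then there is a process satisfying CS, labelled without noise by a threshold on the first coordinate, for which $\limsup_t|\hat P_t|=\infty$ a.s.

**Proof.** We use two coordinates $(x,v)$ and set the others to 0. By Theorem C(i), there is an integer $b_j$ such that no program of size at most $j$, for any fixed $x$, computes $v\bmod2$ on all of $\{1,\dots,2b_j\}$.

Draw θ uniformly in $(0,1)$. We maintain an interval that contains θ, initially $(0,1)$. There are two kinds of rounds.

- An *idle round* presents $(0,0)$ with label 0.
- A *round of level $j$* draws $x$ uniformly in the current interval and sets $Y=\mathbf 1\{x>\theta\}$. It draws $v$ uniformly among the elements of $\{1,\dots,2b_j\}$ of parity $Y$, and presents $((x,v),Y)$. It then cuts the interval at $x$ and keeps the side that contains θ.

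Given the past examples, θ is uniform on the current interval. Every example satisfies both $Y=v\bmod2$ and $Y=\mathbf 1\{x>\theta\}$.

Let $T_0=1$, with round 1 idle, and suppose the schedule is fixed up to $T_{j-1}$. Let $\mathcal P_j$ be the process that continues forever with rounds of level $j$ at the multiples of $j$ and idle rounds elsewhere.

We claim that $\mathcal P_j$ satisfies CS. It uses finitely many values of $v$. For a Borel set $U$, let $U'$ be the set of $x\in(0,1)$ such that $(x,v)\in U$ for one of these values. In a non-idle round, the conditional probability that $x\in U'$ equals $\Pr(\theta\in U'\mid\text{past})$. This bounded martingale has a limit whose mean is the Lebesgue measure $\lambda(U')$. By Theorem A(ii), the expected upper frequency of $U$ is at most $\lambda(U')+\mathbf 1\{(0,0)\in U\}$. This tends to 0 along any sequence of sets decreasing to $\emptyset$, which proves the claim.

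Since $Y=v\bmod 2$, the error frequency of the rule tends to 0 under $\mathcal P_j$. Consider a round of level $j$, and let $p$ be the relative position of $x$ in the interval. Given $x$ and the past, each $v$ has probability at least $\min(p,1-p)/b_j$. A program of size at most $j$ therefore errs with conditional probability at least $1/(4b_j)$.

On the event that all outputs after $T_{j-1}$ have size at most $j$, the error frequency thus has lower limit at least $1/(4jb_j)$, a.s. So this event is null. Choose $T_j\ge2T_{j-1}$ such that, with probability at least $1-2^{-j}$, some output in $(T_{j-1},T_j]$ has size greater than $j$. Fix the schedule of $\mathcal P_j$ up to $T_j$, and continue.

Under the resulting schedule, the sizes are a.s. unbounded, by Borel–Cantelli. By Fubini, this remains true for some fixed value $\theta_0$ of θ. The labels are then $\mathbf 1\{x>\theta_0\}$. The non-idle rounds have density zero, so the process satisfies CS. ∎

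We now define the rule. Choose nondecreasing positive integers $K_n\to\infty$ such that the VC-dimension $V_n$ of $F^{(n)}=F_1\cup\dots\cup F_{K_n}$ is $o(2^n/n)$. Put

$$\Gamma=4\sqrt{(V_n+2)N\log N}=o(N).$$

For $\tau\ge0$, let $Q^\tau_t$ and $m^\tau_t$ be given by Lemma 4 for the pool $\Pi_\tau$. The outputs at rounds 1 and 2 are arbitrary. Epoch $n$ has three components.

**Scan.** List the shapes $1,\dots,n$ by nondecreasing cost, and start with the first. At round $t$, draw a program $G_t$ from $Q_t^\tau$, where τ is the current shape. After the round, let $I$ be the interval of rounds of this epoch during which τ has been current. Pass to the next shape if

$$\text{(a)}\quad\min_{g\in F_\tau}\ell_I(g)>m^0_I+\Gamma\qquad\text{or}\qquad\text{(b)}\quad m^\tau_I>m^0_I+2^{-\tau}N.$$

If the list is exhausted, draw $G_t$ from $Q^0_t$ for the rest of the epoch.

**Incumbent.** Let $H$ minimize $\ell_A$ over $F^{(n)}$. Let $\bar P$ be a cheapest program of shape at most $K_n$ that satisfies $\ell_B(\bar P)\le\ell_B(H)+\Gamma$.

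**Output.** Write $Z_s=\ell_s(\hat P_s)-\ell_s(G_s)$. Set $\hat P_t=G_t$ if

$$\text{(c)}\quad\ell_B(G_t)<\ell_B(\bar P)-7\Gamma\qquad\text{or}\qquad\text{(d)}\quad\sum_{N<s<t}Z_s>19\Gamma.$$

Otherwise set $\hat P_t=\bar P$.

Test (a) compares a fit in hindsight with a sequential predictor, as in universal inference [23]. The incumbent is chosen by a tolerance rule in the spirit of Lepski [20]. Test (b) replaces the missing rate of convergence: its tolerances are linear in $N$ for each shape, yet summable over the shapes.

**Theorem 7 (main theorem).** In either model, and for any cost, this rule has the following properties.

1. **Consistency.** For admissible inputs and arbitrary labels, (1) holds for every approximable $f$. In the GP model, it thus holds for every Borel classifier.
2. **No-bloat.** For admissible inputs and any optimal program $P^*$, almost surely $c(\hat P_t)\le c(P^*)$ for all large $t$.
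3. **Rate for i.i.d. examples.** Put $L_n=\inf_{g\in F^{(n)}}L(g)$. With probability at least $1-17N^{-2}$, for all $t\in(N,2N]$,
$$L(\hat P_t)\le L_n+40\sqrt{\frac{(V_n+2)\log N}{N}}.$$
Given an optimal $P^*$ of shape at most $K_n$, the same probability bound holds with the added conclusion $c(\hat P_t)\le c(P^*)$. In all cases, $L(\hat P_t)\to\inf_PL(P)$ a.s.

**Remarks.** A complexity $R'$ on a hierarchy $(\mathcal F_k)$, as in [16], is covered by taking as shapes the nonempty classes $\{P\in\mathcal F_k:R'(P)\le r\}$ with cost $r$, provided they are separable. Here $r$ ranges over the rationals, or over the values of $R'$ if these are discrete.

The almost sure no-bloat proof in [16] takes a penalty coefficient of order at least $s^{-(1-\alpha)/2}$, with $\alpha>0$, and this penalty enters the convergence rate. Part 3 has no such term.

Like that proof, ours bounds the cost from above. For i.i.d. data, eventual equality follows whenever the programs cheaper than $P^*$ have errors bounded away from $L(P^*)$.

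**Proof.** We begin with two observations.

First, let $r_{\tau,n}$ be the supremum of $(m^\tau_I-\ell_I(g))^+$ over the intervals $I\subset E$ and the programs $g\in F_\tau$. For admissible inputs and approximable $f$, Lemmas 3 and 4 give, almost surely,

$$r_{\tau,n}=o(N)\ \text{ for every }\tau\ge1,\qquad\max_{I\subset E}\big(m^0_I-\ell_I(f)\big)^+=o(N).\tag{4}$$

Second, let $P^*$ be optimal. Let $Q_t$ be any distributions on programs that are determined by the earlier examples, with losses $m_t$. Put $q_t=Q_t\{g:g(X_t)\ne P^*(X_t)\}$. Then
$$\ell_t(P^*)-m_t=q_t\,(2\ell_t(P^*)-1).$$
By (2), this has nonpositive conditional mean given the past and $X_t$. Since $\Gamma^2\ge32N\log N$, Theorem A(ii) gives, for each fixed interval $I$ of at most $N$ rounds,

$$\Pr\big(\ell_I(P^*)>m_I+\Gamma\big)\le N^{-16}.\tag{5}$$

*Consistency.* Consider any initial segment of $E$, and let $I$ be the part of it during which τ is current. Neither (a) nor (b) fired before the last round of $I$. Hence

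$$m^\tau_I-m^0_I\le1+\min\big(2^{-\tau}N,\ \Gamma+r_{\tau,n}\big).$$

So, on that segment, the mean loss of the scan exceeds that of the challenger by at most

$$n+N\sum_{\tau\ge1}\min\Big(2^{-\tau},\frac{\Gamma+r_{\tau,n}}N\Big).$$

This is $o(N)$ by (4) and dominated convergence. By (4) again, the challenger loses at most $o(N)$ more than $f$ on the segment. Summing over the epochs, the mean loss of the scan up to time $T$ is at most $\ell_{[1,T]}(f)+o(T)$.

By Theorem A(ii), the same bound holds a.s. for the total loss of the drawn programs $G_t$. Finally, (d) keeps every partial sum of the $Z_s$ within an epoch at most $19\Gamma+1=o(N)$. This proves (1).

*No-bloat.* Let τ be the shape of $P^*$. Apply (5) to $Q^0_t$ on each of the at most $N^2$ intervals of $E$, and to the point mass at $H$ on $B$. By Borel–Cantelli, almost surely, for all large $n$,

$$\ell_I(P^*)\le m^0_I+\Gamma\ \text{ for all intervals }I\subset E,\qquad\ell_B(P^*)\le\ell_B(H)+\Gamma.$$

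The first inequality prevents (a) from firing for τ. It also gives $m^\tau_I\le m^0_I+\Gamma+r_{\tau,n}$. By (4), eventually $\Gamma+r_{\tau,n}\le2^{-\tau}N$, so (b) does not fire for τ either. For large $n$, the shape τ is therefore in the list and the scan never moves past it. Thus $c(G_t)\le c(P^*)$.

The second inequality gives $c(\bar P)\le c(P^*)$ once $K_n\ge\tau$. The output is always $G_t$ or $\bar P$, which proves part 2.

*Rate.* Let the examples be i.i.d., and consider the following events.

- For all $g\in F^{(n)}$, both $\ell_A(g)$ and $\ell_B(g)$ are within Γ of $\frac N2L(g)$. By Theorem A(i), this fails with probability at most $16N^{-2}$.
- For all $t\in E$, $\ell_B(G_t)$ is within Γ of $\frac N2L(G_t)$. The scan of epoch $n$ uses no example of $B$, so $G_t$ is independent of these examples. This fails with probability at most $2N^{-15}$.
- All partial sums, from the start of $E$, of the martingale differences $Z_t-\big(L(\hat P_t)-L(G_t)\big)$ are at most Γ. This fails with probability at most $N^{-15}$.
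- If $P^*$ is given, $\ell_B(P^*)\le\ell_B(H)+\Gamma$. By (5), this fails with probability at most $N^{-16}$.

All four hold with probability at least $1-17N^{-2}$. Assume that they do. Then

$$\tfrac N2L(\bar P)\le\ell_B(H)+2\Gamma\le\tfrac N2L(H)+3\Gamma\le\tfrac N2L_n+5\Gamma.\tag{6}$$

If (c) fails at round $t$, then $\frac N2L(\bar P)\le\frac N2L(G_t)+9\Gamma$. If (c) holds, then $\hat P_t=G_t$. In both cases, $L(\hat P_t)-L(G_t)\le18\Gamma/N$. The partial sums of the $Z_t$ are therefore at most $19\Gamma$, and (d) never holds.

If (c) holds, then (6) gives
$$\tfrac N2L(G_t)<\tfrac N2L(\bar P)-5\Gamma\le\tfrac N2L_n.$$
So each output either equals $\bar P$ or has error below $L_n$. By (6), $L(\hat P_t)\le L_n+10\Gamma/N$, which is the stated bound.

If $P^*$ is optimal and has shape at most $K_n$, then $L_n$ is the Bayes error, so (c) cannot hold. Every output then equals $\bar P$, and $c(\bar P)\le c(P^*)$ by the fourth event.

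Almost sure convergence follows from Borel–Cantelli, since $L_n\downarrow\inf_PL(P)$ and $\Gamma=o(N)$. ∎

**Corollary 8.** In the GP model, the following are equivalent for an ergodic input process.

(i) Some prediction rule has error frequency tending to 0 a.s. for every noiseless Borel target. This rule may depend on the law of the inputs and may use predictors of any size.

(ii) The process satisfies SMV.

(iii) For every label process, the rule of Theorem 7 satisfies (1) for every Borel $f$, and has the no-bloat property for every optimal $P^*$.

**Proof.** Theorem 7 shows that (ii) implies (iii), and (iii) clearly implies (i). That (i) implies (ii) is due to Hanneke [17], and we recall the argument. Take disjoint sets that violate SMV, and label them by independent fair bits. At the first visit to each set, any rule errs with conditional probability 1/2. By Theorem A(ii), its error frequency fails to vanish with positive probability. By Fubini, the same is true for some fixed labelling. ∎

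## 6. CONCLUSION

The two guarantees of [16], Universal Consistency and absence of bloat, do not require independent examples. With consistency measured by the sequential error, one rule provides both for all stationary inputs and for every ergodic input process on which universal learning is possible. On i.i.d. data, it also converges in generalization error. Size-penalized fitness cannot achieve this, and in dimension at least two no rule can achieve it on all learnable processes.

Several questions remain open. Our rule is randomized and idealized, and we do not know whether a deterministic or computationally efficient rule has the same guarantees. For abstract VC classes we assumed CS, because our treatment of repeated inputs relies on the geometry of definable sets. We have also not treated real-valued regression.
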